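# Training Alone, Playing Together: Optimal Rates for Independent Sandbox Learning in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a population in which every agent learns an unknown Mean-Field Game (MFG) from its own single sample path, without communication, and then enters the game. If the game has several equilibria, individually correct answers need not fit together. The known remedy is to round all estimates on a common random grid, which takes $\tilde O(\epsilon^{-4})$ steps per agent for expected equilibrium error $\epsilon$. We show that the agents do not have to agree. When rewards and transitions are unknown combinations of known analytic features of the mean-field, $\tilde O(\epsilon^{-2})$ steps per agent and one shared random number suffice. This is the rate of single-agent learning, and it requires no contraction, monotonicity, uniqueness or regularization. For $C^\beta$ features of $k$ population averages, we prove that the optimal exponent of $1/\epsilon$ is exactly $2+2\min\{1,k/\beta\}$. We also give a version that needs no features, and a guarantee for the $N$-agent game with no shared seed.

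## 1 INTRODUCTION

The MFG framework (Huang et al., 2006; Lasry and Lions, 2007) replaces a large game by the interaction of one generic agent with a population distribution. Zaman et al. (2022) introduced *Sandbox learning*, in which an agent approximates the stationary Mean-Field Equilibrium (MFE) from one simulated sample path. Their motivation is a warm start: each agent prepares by itself and only afterwards meets the others.

Their analysis assumes a contraction, so the regularized equilibrium is unique and all agents find the same one. Without uniqueness, solving the game does not give a warm start. Agents with slightly different data may select distant equilibria, and their mixture may be far from any equilibrium. A common tie-breaking rule only moves the problem to the games at which the rule jumps. This leads to the following question.

<p align="center"><i>How long must each agent train alone so that the population is in equilibrium when the agents meet?</i></p>

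We determine the optimal exponent. For analytic games, separate training costs only logarithmic factors in $1/\epsilon$. For rougher games it has a polynomial cost, which is set by the ratio of dimension to smoothness.

### 1.1 Main Results

Our main idea is to let the population move continuously between equilibria, along paths of approximate equilibria. Agents disagree about the position on the path, but their choices can be designed to average to a point *on* the path.

1. For known $C^\beta$ features of $k$ aggregates, $\tilde O(\epsilon^{-2-2\min\{1,k/\beta\}})$ steps per agent suffice. For analytic features, including polynomials, $\tilde O(\epsilon^{-2})$ steps suffice (Theorem 1).
2. No algorithm has a smaller exponent, for any $k\ge1$ and $\beta\ge1$, even with unlimited shared randomness and one unknown scalar (Theorem 2). A single learner needs only $\tilde O(\epsilon^{-2})$ steps on the same classes, so the excess is entirely due to separate training.
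3. If only a bound on the $C^\beta$ norm is known, $\tilde O(\epsilon^{-2-5k/\beta})$ steps suffice. The exponent is therefore arbitrarily close to $2$ for $C^\infty$ games (Corollary 1).
4. If the population dynamics are stable, $N\ge\epsilon^{-2}$ agents can extract the seed from their initial empirical distribution. After $O(\log(1/\epsilon))$ rounds, each agent's expected gain from deviating is $O(\epsilon)$ (Theorem 3).

These results concern the dependence of sample complexity on $\epsilon$. The constants can be very large in the numbers of states and actions, and we do not claim computational efficiency. All proofs are in the Appendix.

### 1.2 Relevant Literature

**Learning stationary MFGs.** Under contraction conditions, Zaman et al. (2022) obtain the rate $\epsilon^{-4}$ and Zhang et al. (2025) obtain $\epsilon^{-2}$. Yardim et al. (2023) treat agents who learn independently inside one common system, also under contraction. Zeng et al. (2024), Light (2025) and, for finite horizons, Huang et al. (2024) allow several equilibria, but a single learner produces the answer. Computing an equilibrium is PPAD-complete in general (Yardim et al., 2024).

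**Replicable learning** is the closest work on separate training. Impagliazzo et al. (2022) and Dixon et al. (2023) make independent runs return the same $\epsilon$-accurate estimate with probability $1-\delta$, using $\tilde O(\epsilon^{-2}\delta^{-2})$ samples. In a game, a failure affects the whole population and can cost every agent a constant. Equilibrium is defined through expected payoffs, so this method needs $\delta\approx\epsilon$, which gives $\epsilon^{-4}$. The coordination difficulty itself is familiar from global games (Carlsson and van Damme, 1993) and zero-shot coordination (Hu et al., 2020).

| Method | Assumption | Several equilibria? | Steps per agent |
|---|---|---|---|
| Zaman et al. (2022) | contraction | ✗ | $\epsilon^{-4}$ |
| Zhang et al. (2025) | contraction | ✗ | $\epsilon^{-2}$ |
| Replicable rounding | known features | ✓ | $\epsilon^{-4}$ |
| This work | known analytic features | ✓ | $\epsilon^{-2}$ (optimal) |
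| This work | known $C^\beta$ features | ✓ | $\epsilon^{-2-2\min\{1,k/\beta\}}$ (optimal exponent) |

We borrow several tools:

- distributions over deterministic policies (Muller et al., 2022);
- essential components of fixed points (Kinoshita, 1952; Kohlberg and Mertens, 1986);
- randomly shifted dyadic grids (Arora, 1998);
- evaluation of Bernstein polynomials with a coin of unknown bias (Keane and O'Brien, 1994);
- the Yomdin–Gromov parametrization, as refined by Binyamini and Novikov (2019).

The nested-cube construction in our lower bound is modeled on the arc of Whitney (1935).

## 2 FORMULATION & BACKGROUND

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, and let $\rho\in(0,1)$ be the discount factor. The mean-field $\mu\in\mathcal P(\mathcal S)$ acts through $z=\Phi\mu\in\mathbb R^k$. Here $\Phi$ is a known linear map and $Z=\Phi\mathcal P(\mathcal S)$ has nonempty interior. Taking $k=|\mathcal S|-1$ allows dependence on all of $\mu$.

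A game $G$ assigns to each $z\in Z$ an array $G(z)$ of transition probabilities $P(s'\mid s,a,z)$ and rewards $R(s,a,z)\in[0,1]$. We write $V_z^\pi$, $V_z^*$ and $Q_z^*$ for the discounted value functions at fixed $z$, and put $\|G-G'\|=\sup_z\|G(z)-G'(z)\|_\infty$.

An agent leaves its sandbox with a *plan* $(\pi,s)\in\mathcal X=\mathcal A^{\mathcal S}\times\mathcal S$, consisting of a deterministic policy and a starting state. Section 5 treats agents who cannot choose their starting states. A *population* is a distribution $y\in Y=\mathcal P(\mathcal X)$, and $z(y)$ is the aggregate of its state marginal. Define

$$
\Gamma_G(y)(\pi,s')=\sum_s y(\pi,s)P(s'\mid s,\pi(s),z(y)),\qquad g_\pi(y)=\|V^*_{z(y)}-V^\pi_{z(y)}\|_\infty .
$$

**Definition 1.** The *equilibrium error* of $y$ is

$$
\mathcal E_G(y)=\|\Gamma_G(y)-y\|_1+\sum_{\pi,s}y(\pi,s)g_\pi(y).
$$

The two terms measure consistency and optimality. To compare with the usual definition, let $\mu$ be the state marginal of $y$ and let $\bar\pi(a\mid s)$ be the fraction of agents at $s$ who play $a$. The first term bounds the stationarity residual of $(\bar\pi,\mu)$, and the second bounds its mean Bellman gap. Thus $\mathcal E_G(y)=0$ gives an unregularized stationary MFE.

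**Assumption 1 (Regularity).** For known $\beta\ge1$ and $B$, every entry of $G$ extends to $\mathbb R^k$ with $C^\beta$ norm at most $B$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and the highest ones are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. In particular, $\beta=1$ means Lipschitz.

**Assumption 2 (Communicating MDP).** There are a known $z^\circ\in Z$ and a known integer $H$ such that, at $z^\circ$, each state can be reached from each other state in expected time at most $H$ under some policy.

Let $\mathcal H^\beta$ be the class of games satisfying both assumptions. Given a known $D$-dimensional space $\mathcal V$ of continuous *features* on $Z$, let $\mathcal H^\beta(\mathcal V)$ be the subclass whose entries lie in $\mathcal V$. We call $\mathcal V$ *analytic* if its elements are real analytic on a neighborhood of $Z$. For example, the congestion game simulated by Zaman et al. (2022) has affine features.

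Constants $c,C>0$ may change from line to line. They depend on the class but not on $\epsilon$, $G$ or $N$. The notation $\tilde O$ hides such constants and powers of $\log(1/\epsilon)$. The standard perturbation bound for discounted values gives a constant $L$ such that $\mathcal E_G\le L$ and

$$
|\mathcal E_G(y)-\mathcal E_{G'}(y)|\le L\|G(z(y))-G'(z(y))\|_\infty,\qquad |\mathcal E_G(y)-\mathcal E_G(y')|\le L\|y-y'\|_1. \tag{1}
$$

The first inequality needs neither assumption.

**Definition 2.** An *independent sandbox algorithm* follows one path of at most $T$ steps, without resets, from a fixed initial distribution. At step $t$ it chooses $z_t\in Z$ and $a_t$, and observes $R(s_t,a_t,z_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t,z_t)$. It then outputs a plan. It may use private randomness and a *seed* $\omega$ shared by all agents. If $y_{G,\omega}\in Y$ is the law of the plan given $\omega$, the *error* of the algorithm on a class $\mathcal G$ is

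$$
\sup_{G\in\mathcal G}\mathbb E_\omega\,\mathcal E_G(y_{G,\omega}).
$$

Given $\omega$, the plans of $N$ agents are independent. By (1), the expected error of their empirical distribution differs from $\mathcal E_G(y_{G,\omega})$ by at most $L\sqrt{|\mathcal X|/N}$.

## 3 INDEPENDENT SANDBOX LEARNING

Fix $\epsilon\in(0,1/4)$ and a class $\mathcal G$ equal to $\mathcal H^\beta(\mathcal V)$ or $\mathcal H^\beta$. Put $n=\lceil\log_2(1/\epsilon)\rceil$ and $h_j=2^{-j}$. Let $p=0$ for analytic features and $p=k/\beta$ otherwise.

### 3.1 A tree of approximate equilibria

Lemma 1 below provides *probe points* $z^1,\dots,z^D\in Z$. The vector $\theta(G)=(G(z^1),\dots,G(z^D))\in[0,1]^d$, where $d\le CD$, satisfies

$$
\|G-G'\|\le\Lambda\big(\|\theta(G)-\theta(G')\|_\infty+\epsilon\big)\qquad(G,G'\in\mathcal G) \tag{2}
$$

for a constant $\Lambda$. Let $m$ be the least odd integer with $m\ge d/\epsilon$. The seed $\omega$ is uniform on $\{0,1/m,\dots,(m-1)/m\}$.

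For $1\le j\le n$, the *cells* of level $j$ are the half-open cubes of the grid $\omega\mathbf 1+h_j\mathbb Z^d$. The only cell of level $0$ is $\mathbb R^d$. A cell $v$ is *occupied* if it contains $\theta(G_v)$ for some $G_v\in\mathcal G$, and we fix one such $G_v$. The occupied cells form a tree under inclusion.

Put $K=6L\Lambda$. Since $\epsilon\le2h_j$, (1) and (2) give

$$
\|\mathcal E_G-\mathcal E_{G_v}\|_\infty\le L\|G-G_v\|\le Kh_j/2\quad\text{if $\theta(G)$ lies in the level-$j$ cell $v$.} \tag{3}
$$

Lemma 2 selects a connected component $U_v$ of $\{y\in Y:\mathcal E_{G_v}(y)<Kh_j\}$ for each occupied cell, so that the component of a child lies in that of its parent. Fix $y_v\in U_v$.

By an *arc* we mean a Bézier curve

$$
\gamma(t)=\sum_{i=0}^n\binom ni t^i(1-t)^{n-i}b_i,\qquad t\in[0,1],
$$

whose *control points* $b_0,\dots,b_n$ all lie in $Y$. It runs from $b_0$ to $b_n$.

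For a level-$j$ cell $v$ with child $v'$, Lemma 3 joins $y_v$ to $y_{v'}$ by a chain of arcs on which $\mathcal E_{G_v}\le Ch_j$. After padding with constant arcs, the chain has exactly $M_j=\lceil Cn^Ch_j^{-p}\rceil$ arcs. We subdivide the tree edge $vv'$ accordingly. Every edge now carries an arc, every vertex $v$ carries a point $y_v$, and the level-$j$ cells lie at depth $\ell_j=M_0+\dots+M_{j-1}$.

These finitely many choices are part of the algorithm. They do not depend on any agent's data.

### 3.2 The algorithm

An agent descends the tree as far as its estimate safely allows. Let $\delta_j(x)$ be the $\ell_\infty$ distance from $x$ to the boundaries of the level-$j$ cells. Set

$$
\eta=\frac{\epsilon}{dn\ell_n},\qquad \tau(x)=\min\Big\{\ell_n,\ \min_{1\le j\le n}\Big[\ell_{j-1}+\Big(\frac{\delta_j(x)}{4\eta}-1\Big)_+\Big]\Big\}. \tag{4}
$$

Let $j$ be the least level with $\ell_j\ge\lfloor\tau(x)\rfloor$. Define $v(x)$ to be the vertex at depth $\lfloor\tau(x)\rfloor$ on the way from the root to the level-$j$ cell containing $x$. If that cell is unoccupied, let $v(x)$ be the root.

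> **Algorithm 1: Independent Sandbox learning**
>
> 1. Along one path, form $n$ independent estimates $\hat\theta_1,\dots,\hat\theta_n$ of accuracy $\eta$, as in Lemma 1.
> 2. Read the seed and compute $v(\hat\theta_1),\dots,v(\hat\theta_n)$.
> 3. If these all equal one vertex $v$, draw the plan from $y_v$.
> 4. If their values are the two ends of one edge, let $i$ of them be the deeper end. Draw the plan from the control point $b_i$ of that edge.
> 5. In any other case, or if the step budget is exhausted, output a fixed plan.

In step 4, the count $i$ is essentially binomial, with an unknown bias $t$ that is the same for every agent. The population is therefore close to $\gamma(t)$, whatever the value of $t$.

When $p>1$ we use plain rounding instead. We take one estimate of accuracy $\eta=\epsilon^2/d$, and draw the plan from $y_v$ for the level-$n$ cell $v$ containing it, if that cell is occupied.

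## 4 FINITE TIME BOUNDS FOR INDEPENDENT SANDBOX LEARNING

We first state the three facts used in the construction. The first is routine.

**Lemma 1 (Estimation).** Inequality (2) holds with $D=\dim\mathcal V$ probe points for $\mathcal H^\beta(\mathcal V)$, and with $D\le C\epsilon^{-k/\beta}$ probe points for $\mathcal H^\beta$. For $\eta\in(0,1)$, a single path yields i.i.d. estimates $\hat\theta_1,\dots,\hat\theta_n$ such that each of the following holds with probability at least $1-\epsilon$:

- every estimate satisfies $\|\hat\theta_i-\theta(G)\|_\infty\le\eta$;
- the path has length at most $CnD\eta^{-2}\log(2dn/\epsilon)$.

An arbitrary equilibrium can disappear when the game is perturbed. The next lemma chooses components that survive every further refinement of the estimate.

**Lemma 2 (Nested components).** The components $U_v$ can be chosen so that $U_{v'}\subseteq U_v$ whenever $v'$ is a child of $v$.

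Smoothness controls how many arcs are needed to travel through a component.

**Lemma 3 (Short chains).** Let $G\in\mathcal G$ and $2^{-n}\le h\le1$. Any two points in one connected component of $\{\mathcal E_G<Kh\}$ are joined by a chain of at most $Cn^Ch^{-p}$ arcs on which $\mathcal E_G\le Ch$.

**Theorem 1.** On $\mathcal H^\beta(\mathcal V)$, the algorithm of Section 3 has error at most $C\epsilon$, uses a seed with $O(1/\epsilon)$ values, and takes

$$
T=\tilde O\big(\epsilon^{-2-2\min\{1,k/\beta\}}\big)
$$

steps per agent. If $\mathcal V$ is analytic, then $T=\tilde O(\epsilon^{-2})$.

The proof shows that the population stops at level $j$ with probability about $\epsilon/(nh_j)$ at most, and then has error $O(h_j)$. Stopping early is costly but rare, while stopping late is frequent but cheap. Plain rounding can pay a constant whenever the finest cell is in doubt.

**Corollary 1.** On $\mathcal H^\beta$, with no known features, error $\epsilon$ is achieved with $\tilde O(\epsilon^{-2-5k/\beta})$ steps per agent.

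By Lemma 1 and (1), a single learner can solve $\mathcal H^\beta(\mathcal V)$ in $\tilde O(\epsilon^{-2})$ steps for every $\beta$. It estimates $\theta(G)$ and solves any game in the class that fits the estimate. Separately trained agents cannot do as well.

**Theorem 2.** Fix $k\ge1$, $\beta\ge1$ and $\rho\in(0,1)$.

(a) For every $q\ge1$ with $q>\beta/k$, there is a class $\mathcal H^\beta(\mathcal V)$ with $2^{k+2}$ states, $2^{k+1}$ actions and $D\le k+1$ with the following property. For all small $\epsilon$, every independent sandbox algorithm with error at most $\epsilon$ has
$$T\ge c\,\epsilon^{-2-2/q},$$
whatever seed it uses.

(b) There is a class with constant features that requires $T\ge c\epsilon^{-2}$.

(c) There is a class with affine features of one aggregate on which every algorithm whose seed takes at most $m$ values has error at least $c/m$, for every $T$.

Theorems 1 and 2 identify the minimax exponent as $2+2\min\{1,k/\beta\}$. The bounds match up to logarithms for analytic features and for $\beta<k$, and up to an arbitrarily small power of $1/\epsilon$ otherwise. Part (c) is the usual continuity obstruction of replicable learning (cf. Dixon et al., 2023). It is included to explain why the model has a seed.

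## 5 THE $N$-AGENT GAME

Suppose now that $N$ trained agents enter the real game with independent initial states $s_1^i\sim p_1$. Transitions and rewards are evaluated at the empirical state distribution. Assume that $0<p_1(s^\circ)<1$ for some fixed state $s^\circ$.

Each agent observes the empirical distribution at time $1$, as the policy class of Zaman et al. (2022) permits, and uses

$$
\omega=\frac1m\big(\#\{i:s_1^i=s^\circ\}\bmod m\big)
$$

as its seed. It follows the policy in its plan and ignores the planned starting state.

Let $\Delta_t^i$ be the most that agent $i$ can gain in expected discounted reward, counted from time $t$, by deviating from time $t$ onward. The deviator may know $G$ and all current states and policies.

**Theorem 3.** Let $G\in\mathcal H^\beta(\mathcal V)$. Suppose that for some $\alpha<1$, we have $\|\Gamma_G(y)-\Gamma_G(y')\|_1\le\alpha\|y-y'\|_1$ whenever $y$ and $y'$ have the same policy marginal. If $N\ge\epsilon^{-2}$ and each agent trains as in Theorem 1, then

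$$
\mathbb E\,\Delta_t^i\le C(\epsilon+\alpha^{t-1})\qquad\text{for all } i,t,
$$

where $C$ also depends on $\alpha$ and $p_1$.

The stability hypothesis concerns only the motion of a population whose policies are fixed. It holds, for example, when the transitions satisfy a uniform Doeblin condition and depend weakly on $z$. It places no restriction on rewards, so several equilibria remain possible.

## 6 CONCLUSION & FUTURE WORK

Sandbox learning gives a valid warm start in games with many equilibria. For analytic features it does so at the single-agent rate, and for $C^\beta$ features its optimal exponent is $2+2\min\{1,k/\beta\}$. Two questions remain open. We do not know the exact exponent without known features, where Corollary 1 may be loose. We also do not know for which games a rate better than $\epsilon^{-4}$ is possible with constants polynomial in $|\mathcal S|$ and $|\mathcal A|$.

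## References

- S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45.
- G. Binyamini and D. Novikov (2019). Complex cellular structures. *Annals of Mathematics* 190. arXiv:1802.07577.
- H. Carlsson and E. van Damme (1993). Global games and equilibrium selection. *Econometrica* 61.
- P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran (2023). List and certificate complexities in replicable learning. arXiv:2304.02240.
- A. Granas and J. Dugundji (2003). *Fixed Point Theory*. Springer.
- H. Hu, A. Lerer, A. Peysakhovich and J. Foerster (2020). "Other-play" for zero-shot coordination. *ICML*.
- J. Huang, N. He and A. Krause (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*.
- M. Huang, R. Malhamé and P. Caines (2006). Large population stochastic dynamic games. *Communications in Information and Systems* 6.
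- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell (2022). Reproducibility in learning. *STOC*.
- M. Keane and G. O'Brien (1994). A Bernoulli factory. *ACM Trans. Modeling and Computer Simulation* 4.
- S. Kinoshita (1952). On essential components of the set of fixed points. *Osaka Math. J.* 4.
- E. Kohlberg and J.-F. Mertens (1986). On the strategic stability of equilibria. *Econometrica* 54.
- J.-M. Lasry and P.-L. Lions (2007). Mean field games. *Japanese J. Math.* 2.
- B. Light (2025, revised 2026). Computing and learning stationary mean field equilibria with low-dimensional interactions. arXiv:2502.12024.
- P. Muller et al. (2022). Learning equilibria in mean-field games: Introducing mean-field PSRO. *AAMAS*.
- H. Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- B. Yardim, S. Cayci, M. Geist and N. He (2023). Policy mirror ascent for efficient and independent learning in mean field games. *ICML*.
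- B. Yardim, A. Goldman and N. He (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.
- M. A. Zaman, A. Koppel, S. Bhatt and T. Başar (2022). Oracle-free reinforcement learning in mean-field games along a single sample path. arXiv:2208.11639.
- S. Zeng, S. Bhatt, A. Koppel and S. Ganesh (2024). Learning in herding mean field games. arXiv:2408.04780.
- C. Zhang, X. Chen and X. Di (2025). Stochastic semi-gradient descent for learning mean field games with population-aware function approximation. *ICLR*.

# Appendix

## A Proofs of Results in Sections 4 and 5

We use three published facts.

**Fixed point index** (Granas and Dugundji, 2003). Let $F:Y\to Y$ be continuous, and let $U$ be relatively open with no fixed point on its relative boundary. There is an integer $\operatorname{ind}(F,U)$ with the following properties.

- $\operatorname{ind}(F,Y)=1$.
- It is unchanged by homotopies that have no fixed point on the boundary of $U$.
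- If the fixed points in $U$ lie in finitely many disjoint open subsets of $U$, it is the sum of their indices.

**Parametrization** (Binyamini and Novikov, 2019, Theorem 2). Consider a family of subsets of $[0,1]^l$ definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Semialgebraic families are a special case. There is a constant $C$ such that, for every $r\ge1$, each nonempty member is the union of the images of at most $Cr^l$ maps $\phi:(0,1)^{l'}\to[0,1]^l$ with $l'\le l$. These maps are $r$ times continuously differentiable, and $\|\partial^{\mathbf i}\phi\|_\infty\le\mathbf i!$ for all multi-indices with $|\mathbf i|\le r$.

**Markov's polynomial inequality.** A polynomial $u$ of degree at most $n$ on an interval $I$ satisfies $\sup_I|u'|\le2n^2|I|^{-1}\sup_I|u|$.

### A.1 Proof of Lemma 1

*Probe points.* For $\mathcal H^\beta(\mathcal V)$, take a basis $\phi_1,\dots,\phi_D$ and choose the points to maximize $|\det(\phi_i(z^j))|$. Cramer's rule gives $|u(z)|\le\sum_j|u(z^j)|$ for $u\in\mathcal V$. So (2) holds with $\Lambda=D$.

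For $\mathcal H^\beta$, put $\lambda=\epsilon^{1/\beta}$ and take a $c_1\lambda$-net of $Z$, where $c_1<1$ is a small constant. Let $u$ be an entry of $G-G'$ and let $u_z$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $z\in Z$. On the ball $B'$ of radius $(1+\operatorname{diam}Z)\lambda$ about $z$, we have $|u-u_z|\le C\epsilon$.

The set $z+\lambda(Z-z)\subseteq Z$ contains a ball $B''$ of radius $c\lambda$. Put $W=\sup_{B''}|u_z|$. Equivalence of norms on polynomials gives $|u_z|+\lambda|\nabla u_z|\le CW$ on $B'$. Every point of $B''$ is within $c_1\lambda$ of a probe point in $B'$, so

$$W\le\max_j|u(z^j)|+C\epsilon+Cc_1W.$$

Choosing $Cc_1\le1/2$ proves (2).

*Sampling.* To sample at $(s,a,z^j)$, play uniformly random actions at $z^\circ$ until the state is $s$, and then play $a$ at $z^j$. From any state, the chance of reaching $s$ within $2H$ steps is at least $\frac12|\mathcal A|^{-2H}$. A Chernoff bound shows that $J$ samples take at most $C(J+\log(1/\epsilon))$ steps with probability at least $1-\epsilon$.

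Collect the samples in a fixed order. By the strong Markov property they are independent and have the required laws. Form each estimate from $\lceil\eta^{-2}\log(2dn/\epsilon)\rceil$ fresh samples per triple. Hoeffding's inequality and a union bound give the stated accuracy. ∎

### A.2 Proof of Lemma 2

We express equilibria as fixed points of a variant of Nash's map, and pass a nonzero index from parent to child. Put $\bar g=\sum_{\pi,s}y(\pi,s)g_\pi(y)$, $\lambda_\pi=(\bar g-g_\pi(y))_+$ and $\lambda=\sum_\pi\lambda_\pi$. Define

$$
F_G(y)(\pi,s)=\frac{\Gamma_G(y)(\pi,s)+\lambda_\pi/|\mathcal S|}{1+\lambda}.
$$

This maps $Y$ to $Y$ and is jointly continuous in $(G,y)$.

At a fixed point, summing over $s$ gives $\lambda\sum_sy(\pi,s)=\lambda_\pi$. Some policy of positive mass has $g_\pi\ge\bar g$, so $\lambda=0$. An optimal deterministic policy has $g_\pi=0$, so $\bar g=0$. Also $y=\Gamma_G(y)$. Hence every fixed point has $\mathcal E_G=0$.

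For a level-$j$ cell write $W_v=\{\mathcal E_{G_v}<Kh_j\}$. Its components are relatively open, and $\mathcal E_{G_v}=Kh_j$ on their boundaries. We choose $U_v$ inductively with $\operatorname{ind}(F_{G_v},U_v)\ne0$. At the root, finitely many components cover the compact set of fixed points. Their indices sum to $1$, so one is nonzero.

Let $v'$ be a child of $v$. By (1) and (3), every game on the segment from $G_v$ to $G_{v'}$ has error at least $Kh_j/2$ on the boundary of $U_v$. It therefore has no fixed point there, and homotopy invariance gives $\operatorname{ind}(F_{G_{v'}},U_v)\ne0$.

Since $Kh_{j+1}=Kh_j/2$, (3) also gives $W_{v'}\subseteq W_v$. Thus each component of $W_{v'}$ that meets $U_v$ lies in $U_v$. Finitely many of these cover the fixed points of $F_{G_{v'}}$ in $U_v$. By additivity one has nonzero index, and we take it as $U_{v'}$. ∎

### A.3 Proof of Lemma 3

We first join the points by a few smooth curves, then replace these by polynomials, and finally make the control points nonnegative. Let $l=|\mathcal X|$.

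*Step 1: smooth curves.* Cover $Z$ by at most $Ch^{-k/\beta}$ closed cubes $Q$ of side $h^{1/\beta}$. On each cube let $G_Q$ be a Taylor polynomial of $G$ of degree $\lceil\beta\rceil-1$, followed by Euclidean projection onto the polytope of valid transition and reward arrays. By (1), $|\mathcal E_{G_Q}(y)-\mathcal E_G(y)|\le C_1h$ when $z(y)\in Q$. The compact sets

$$
X_Q=\{y\in Y:z(y)\in Q,\ \mathcal E_{G_Q}(y)\le(K+C_1)h\}
$$

therefore cover $\{\mathcal E_G<Kh\}$ and lie in $\{\mathcal E_G\le Ch\}$.

Each $V^\pi$ is a rational function of the array, and $V^*$ is a finite maximum of these. So all the sets $X_Q$ belong to one semialgebraic family, whose parameters are the cube, the Taylor coefficients and $h$. For analytic features we use the single set $\{\mathcal E_G\le Kh\}$ instead. These sets form one $\mathbb R_{\rm an}$-definable family.

Apply the parametrization theorem with $r=n+1$. This gives at most $Cn^lh^{-p}$ charts in total. The closures of their images are finitely many compact sets covering the given connected component. Hence the two given points are linked by a sequence of distinct charts in which consecutive closures intersect.

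In each of these charts, choose image points within $h$ of the entry and exit points, and join their preimages by a segment. The image of the segment is a curve $\zeta:[0,1]\to Y$ on which $\mathcal E_G\le Ch$. The chain rule gives $\|\zeta^{(i)}\|_\infty\le i!\,l^i$ for $i\le n+1$.

*Step 2: positive polynomials.* Divide $[0,1]$ into $2l$ equal intervals. On each, the degree-$n$ Taylor polynomial $\tilde\zeta$ differs from $\zeta$ by at most $2^{-n-1}\le h$ in every coordinate. Its coordinates sum to $1$. Replace it by $(\tilde\zeta+2h\mathbf 1)/(1+2lh)$. This polynomial takes values in $Y$, stays within $Ch$ of $\zeta$, and has all coordinates at least $h/(1+2l)$.

*Step 3: control points.* Cut wherever a nonconstant coordinate equals a power of $1/2$. Since $h\ge2^{-n}$, there are at most $Cn^2$ cuts. On each resulting piece, each coordinate $u$ stays in an interval $[b,2b]$ with $b>0$.

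Divide each piece into $8n^2$ equal parts and rescale each part to $[0,1]$. Repeated use of Markov's inequality gives $|u^{(i)}|\le2b\,4^{-i}$ after rescaling. Writing $u(t)=\sum_iu_it^i$, we obtain

$$u_0\ge b,\qquad \sum_{i\ge1}|u_i|\le2b(e^{1/4}-1)<b.$$

The $j$-th Bernstein coefficient of $u$ is $\sum_{i\le j}\binom ji\binom ni^{-1}u_i$, which is therefore positive. For each $j$, these coefficients sum to $1$ over the coordinates. Thus every part is an arc.

The remaining gaps have length at most $Ch$. We fill them with straight segments, which are also arcs. There are at most $Cn^{l+4}h^{-p}$ arcs in all, and $\mathcal E_G\le Ch$ on them by (1). ∎

### A.4 Proof of Theorem 1 and Corollary 1

We show that the population lies near a single arc, and then bound the probability that this arc is at a coarse level. Fix $G$, write $\theta=\theta(G)$, and first suppose $p\le1$.

*Step 1: all accurate estimates select one edge.* Fix $\omega$ and let $\|x-\theta\|_\infty\le\eta$. If $\tau(x)>\ell_{j-1}$, then (4) forces $\delta_j(x)>4\eta$. So $x$ and $\theta$ lie in the same level-$j$ cell. It follows that $v(x)$ is on the branch from the root to the level-$n$ cell of $\theta$.

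Moreover, $|\tau(x)-\tau(\theta)|\le1/4$. Put

$$i_0=\max\{0,\lfloor\tau(\theta)-1/4\rfloor\}\le\ell_n-1.$$

Then $v(x)$ has depth $i_0$ or $i_0+1$. Let $\gamma$ be the arc between these depths on the branch of $\theta$.

*Step 2: the population is near that arc.* Ignore the step budget and condition on all $n$ estimates being accurate. They remain i.i.d., since this event is an intersection of identical conditions on the separate estimates. The number that select the deeper end is binomial with parameters $n$ and some $t\in[0,1]$. The plan therefore has law exactly $\gamma(t)$. Removing the conditioning and restoring the budget of Lemma 1 gives

$$\|y_{G,\omega}-\gamma(t)\|_1\le4\epsilon.$$

Define $j(\omega)$ by $\ell_{j(\omega)}\le i_0<\ell_{j(\omega)+1}$. Lemma 3, (1) and (3) give

$$
\mathcal E_G(y_{G,\omega})\le Ch_{j(\omega)}. \tag{5}
$$

*Step 3: averaging over the seed.* Since $m$ is odd, $\omega\bmod h_j$ is uniform on $m$ equally spaced points. A union bound over coordinates gives

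$$
\mathbb P(\delta_j(\theta)\le u)\le d\,(2u/h_j+1/m)\qquad(u\ge0). \tag{6}
$$

Suppose $j(\omega)=j\le n-2$. Then $\tau(\theta)<i_0+5/4\le\ell_{j+1}+1/4<\ell_n$. The minimum in (4) is thus attained at an index $j'\le j+2$ with $\delta_{j'}(\theta)\le4\eta(\ell_{j+1}+5/4)$. The grids are nested, so $\delta_{j+2}(\theta)\le9\eta\ell_n$. By (6) and the choices of $\eta$ and $m$,

$$\mathbb P(j(\omega)=j)\le\frac{72\epsilon}{nh_j}+\epsilon.$$

Combining this with (5),

$$
\mathbb E_\omega\mathcal E_G(y_{G,\omega})\le Ch_{n-1}+C\sum_{j=0}^{n-2}h_j\Big(\frac{72\epsilon}{nh_j}+\epsilon\Big)\le C\epsilon.
$$

Since $\ell_n\le Cn^C\epsilon^{-p}$, Lemma 1 gives $T=\tilde O(D^3\epsilon^{-2-2p})$.

Now suppose $p>1$, so that we use rounding with $\eta=\epsilon^2/d$. By (6), $\delta_n(\theta)>\eta$ except with probability $5\epsilon$. In that case every accurate estimate selects the cell of $\theta$, and (1) and (3) bound the error by $C\epsilon$. The expected error is thus $O(\epsilon)$, with $T=\tilde O(D^3\epsilon^{-4})$.

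Constant $D$ gives Theorem 1. Taking $D\le C\epsilon^{-k/\beta}$ and rescaling $\epsilon$ gives Corollary 1. ∎

### A.5 Proof of Theorem 2

We construct a game in which the equilibrium must cross a self-similar maze as an unknown scalar changes sign. With $T$ samples, the population can follow only a bounded number of turns per parameter interval of length $T^{-1/2}$. We then show that shortcuts are costly at every scale.

*Step 1: the maze.* Let $Q=[-\frac12,\frac12]^k$, and write $x^\perp=(x_2,\dots,x_k)$, which is empty if $k=1$. For a large integer $b$, put $M=b^k$ and $r=1/(2b)$. Since $kq>\beta$, we can choose $b$ and $\nu$ so that

$$M^{-q}<\nu<r^\beta.$$

Choose $M$ disjoint closed cubes $S_lQ$ in the interior of $Q$, where $S_lx=x^l+rx$, such that their centers have distinct first coordinates $t_1<\dots<t_M$. Choose also $-\frac12<t_+<t_-<t_1$. Take $\sigma\in(0,r)$ so small that the $M+2$ closed intervals of radius $\sigma$ about these numbers are disjoint and lie in $(-\frac12,\frac12)$.

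There is a smooth diffeomorphism $\Psi$, equal to the identity outside a compact subset of the interior of $Q$, with

$$\Psi(S_lx)=t_le_1+\sigma x\qquad(x\in Q,\ 1\le l\le M).$$

To obtain it, first shrink each cube about its center. Then translate each to the first axis inside its own slab $|x_1-t_l|<\sigma$. Both motions are flows of compactly supported smooth vector fields.

Choose two smooth functions:

- $\lambda>0$, equal to $\nu/\sigma$ on each $S_lQ$ and to $1$ outside a compact subset of the interior of $Q$;
- $\chi$, compactly supported in the interior of $Q$, equal to $\pm1$ on $t_\pm e_1+\sigma Q$ and to $0$ on each $t_le_1+\sigma Q$.

Define the following maps, with components indexed by $0,2,\dots,k$:

$$
f^{\rm a}(x)=(0,-x^\perp),\qquad f^{\rm b}(x)=\big(\chi(\Psi(x)),\,-\lambda(x)\Psi(x)^\perp\big).
$$

Their difference is compactly supported in the interior of $Q$, and $f^{\rm b}(S_lx)=\nu f^{\rm a}(x)$ on $Q$. For a word $\mathbf l\in[M]^j$, let $S_{\mathbf l}$ be the corresponding composition. Set

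$$
f=f^{\rm a}+\sum_{j\ge0}\nu^j\sum_{\mathbf l\in[M]^j}(f^{\rm b}-f^{\rm a})\circ S_{\mathbf l}^{-1}.
$$

Terms of the same level have disjoint supports, so level $j$ has $C^\beta$ norm at most $C(\nu r^{-\beta})^j$. The series therefore converges in $C^\beta$. By construction,

$$
f=f^{\rm a}\text{ off }Q,\qquad f=f^{\rm b}\text{ off }\textstyle\bigcup_lS_lQ,\qquad f(S_lx)=\nu f(x)\text{ for }x\in Q. \tag{7}
$$

*Step 2: the games.* Actions are vectors $a=(a_0,\dots,a_k)\in\{\pm1\}^{k+1}$. States are pairs $(u,\xi)\in\{\pm1\}^{k+1}\times\{\pm1\}$. From any state, action $a$ leads to $(a,\xi')$, where $\xi'$ is a fresh sign with unknown mean $\theta\in[-\frac12,\frac12]$.

Let $z_i$ be the population mean of $u_i$ for $0\le i\le k$. The aggregate is $z=(z_1,\dots,z_k)$, so $z_0$ does not affect the game. For a small constant $c_0>0$, the reward is

$$
R=\tfrac12+c_0\Big(u_1\xi+\sum_{i\ne1}u_if_i(z)\Big)\in[0,1].
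$$

These games lie in $\mathcal H^\beta(\mathcal V)$, with $H=4$ and $\mathcal V=\operatorname{span}\{1,f_0,f_2,\dots,f_k\}$.

Put $F=(f_0(z),\theta,f_2(z),\dots,f_k(z))$. Transitions ignore the current state and rewards ignore the action, so

$$V_z^*(s)-Q_z^*(s,a)=\rho c_0\sum_i(|F_i|-a_iF_i).$$

This gap at $a=\pi(s)$ is at most $g_\pi$. The population mean of $a_i$ differs from $z_i$ by at most $\|\Gamma_G(y)-y\|_1$, and $c_0\|F\|_1\le1$. Hence

$$
\mathcal E_G(y)\ge\rho c_0\sum_i(|F_i|-z_iF_i). \tag{8}
$$

For $i\ge2$ we have $|f_i|-z_if_i\ge|f_i|/2$. This holds inside $Q$ because $|z_i|\le\frac12$, and outside $Q$ because $f_i=-z_i$. Thus

$$
\mathcal E_G(y)\ge c\big(|\theta|-\theta z_1+\psi\big),\qquad \psi=|f_0(z)|-z_0f_0(z)+\sum_{i\ge2}|f_i(z)|\ \ge 0. \tag{9}
$$

*Step 3: the population moves slowly with $\theta$.* Fix an algorithm and a value of its seed. We may assume $T\ge16$, and we put $w=T^{-1/2}$. Regard $z_0,\dots,z_k$ and $\psi$, evaluated at $y_{G,\omega}$, as functions of $\theta$.

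The data depend on $\theta$ only through $T$ independent signs. So each $z_i$ has the form

$$
\varphi(\theta)=\sum_{\xi\in\{\pm1\}^T}\varphi_\xi\prod_{t=1}^T\frac{1+\xi_t\theta}{2},\qquad|\varphi_\xi|\le1.
$$

For complex $\zeta$ within distance $w$ of $[-\frac12,\frac12]$,

$$
|\varphi(\zeta)|\le\Big(\frac{|1+\zeta|+|1-\zeta|}{2}\Big)^T\le(1+2w^2)^T<8.
$$

Cauchy's estimate gives $|\varphi^{(i)}|\le8\,i!\,w^{-i}$ on $[-\frac12,\frac12]$. In particular,

$$|\varphi'|\le8/w. \tag{10}$$

We also need a local version. If $\varphi$ varies by at most $\delta\in(0,1]$ on an interval of length at least $w/8$, then on that interval

$$|\varphi'|\le C\delta\log^2(2/\delta)/w. \tag{11}$$

Indeed, on any subinterval of length $w/8$, the Taylor polynomial of degree $\lceil\log_2(2/\delta)\rceil$ approximates $\varphi$ within $C\delta$, and its derivative approximates $\varphi'$ within $C\delta/w$. Apply Markov's inequality to this polynomial minus a constant.

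*Step 4: a tree of crossings.* Let $0<h\le\frac12$, and suppose

$$z_1(-h)\le-\tfrac12,\qquad z_1(h)\ge\tfrac12. \tag{12}$$

Choose a closed subinterval of $[-h,h]$ on which $z_1$ goes from $-\frac12$ to $\frac12$ and stays between these values. Call it the *crossing* of level $0$. For $j\ge1$, a crossing of level $j$ is a closed interval on which $z$ stays in a cube $S_{\mathbf l}Q$, with $\mathbf l\in[M]^j$, and goes from its left face to its right face in the first coordinate.

Put $\kappa=\frac12\min\{1,\sigma\min\lambda\}$. Call a level-$j$ crossing *clean* if $\psi<\kappa\nu^j$ throughout. On a clean crossing of level $0$ we have $z\in Q$, since otherwise $\psi>\frac12$.

We claim that every clean crossing contains a *swing*, meaning an interval on which $z_0$ changes by at least $1$, followed by $M$ disjoint crossings of the next level.

To see this, put $x=S_{\mathbf l}^{-1}z$. By (7), $\nu^{-j}\psi$ is the expression in (9) with $f(x)$ in place of $f(z)$. At each parameter value, either $x$ lies in some $S_lQ$, or $f(x)=f^{\rm b}(x)$. In both cases $\|\Psi(x)^\perp\|_\infty\le\sigma/2$, using cleanness in the second case. Meanwhile $\Psi(x)_1$ goes continuously from $-\frac12$ to $\frac12$.

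When $\Psi(x)_1$ first equals $t_+$, we have $f_0(x)=1$, so $z_0>\frac12$. When it first equals $t_-$, we similarly have $z_0<-\frac12$. This gives the swing. For each $l$, consider the interval that ends at its first visit to $t_l+\sigma/2$ and starts at its last earlier visit to $t_l-\sigma/2$. On this interval $x$ crosses $S_lQ$. These intervals are disjoint and follow the swing, which proves the claim.

Starting from level $0$, expand every clean crossing into these $M$ children. The swings of distinct clean crossings are disjoint, and each has length at least $w/8$ by (10). There are thus at most $16h/w$ clean crossings. We obtain a finite full $M$-ary tree with $\mathcal N\le1+16Mh/w$ leaves. The leaves are disjoint crossings that are not clean, and their levels satisfy

$$\sum_{\text{leaves}}M^{-j}=1. \tag{13}$$

*Step 5: the cost of a leaf.* Consider a leaf of level $j\ge1$. Its parent has length at least $w/8$, and each of $z_1,\dots,z_k$ varies by at most $r^{j-1}$ there. By (10) and (11), the pair $(z_0,S_{\mathbf l}^{-1}z)$ has speed at most $C(j+1)^2/w$ on the leaf. For $j=0$ the same bound follows from (10).

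The first coordinate of $S_{\mathbf l}^{-1}z$ changes by $1$, so the leaf has length at least $cw/(j+1)^2$. Also, $\nu^{-j}\psi$ is a fixed Lipschitz function of this pair, and it reaches $\kappa$ somewhere on the leaf. It therefore stays above $\kappa/2$ on a subinterval of length at least $cw/(j+1)^2$. Since $\nu>M^{-q}$,

$$\int_{\text{leaf}}\psi\,d\theta\ge\frac{cw\nu^j}{(j+1)^2}\ge cwM^{-jq}.$$

Sum over the leaves, and use (13) and Jensen's inequality with $q\ge1$. Under (12), this gives

$$
\int_{-h}^h\psi\,d\theta\ge cw\,\mathcal N^{1-q}\ge cw(1+h/w)^{1-q}. \tag{14}
$$

*Step 6: conclusion.* Suppose the algorithm has error at most $\epsilon$. Take $h=C_2\epsilon$ with $C_2$ a large constant. By (9) at $\theta=\pm h$, each inequality in (12) fails with probability at most $1/4$ over the seed. So (14) holds with probability at least $1/2$. Integrating (9) over $[-h,h]$ and averaging over the seed gives

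$$2h\epsilon\ge cw(1+h/w)^{1-q}.$$

Hence $\epsilon\ge c(1+h/w)^{-q}$, that is, $1+C_2\epsilon\sqrt T\ge c\epsilon^{-1/q}$. For small $\epsilon$ this proves (a).

For (b), take $f\equiv0$. By (8), (12) again holds for some value of the seed. Then (10) gives $2h\ge w/8$, so $T\ge c\epsilon^{-2}$.

For (c), keep only the coordinate $u_1$ and use the reward $\frac12+\frac14u_1(\xi+z_1/4)$. As in (8), $\mathcal E_G\ge c(|F|-z_1F)$ with $F=\theta+z_1/4$. Fix a seed value of probability at least $1/m$.

If (12) fails for $h=\frac12$, then $|F|-z_1F\ge\frac18$ at an endpoint. Otherwise, continuity gives $\theta_1<\theta_2$ with $z_1(\theta_1)=-\frac12$ and $z_1(\theta_2)=\frac12$. The two values of $F$ differ by at least $\frac14$, so $|F|-z_1F\ge\frac1{16}$ at one of these points. In either case some game has expected error at least $c/m$. ∎

### A.6 Proof of Theorem 3

We check that the extracted seed is sufficiently spread out, and then use stability twice.

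The number of agents at $s^\circ$ is binomial. Its mass function is unimodal with maximum at most $C/\sqrt N$. Each residue modulo $m$ therefore has probability at most $1/m+C/\sqrt N\le C/m$.

The training data are independent of the initial states. So, given those states, the plans are i.i.d. with law $y_{G,\omega}$. By Theorem 1 and (1), their empirical distribution $\tilde y$ satisfies $\mathbb E\,\mathcal E_G(\tilde y)\le C\epsilon$.

Let $y_t$ be the empirical distribution of the pairs (planned policy, actual state) at time $t$. Suppose at most one agent deviates. Conditional independence of the transitions shows that $\|y_{t+1}-\Gamma_G(y_t)\|_1$ has conditional mean at most $\sqrt{|\mathcal X|/N}+2/N\le C\epsilon$. Condition on any earlier history that determines a population $y$ with the same policy marginal. Stability then gives

$$
\mathbb E\|y_{t+1}-y\|_1\le\alpha\,\mathbb E\|y_t-y\|_1+\mathcal E_G(y)+C\epsilon. \tag{15}
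$$

Taking $y=\tilde y$, iterating, and using (1) gives $\mathbb E\,\mathcal E_G(y_t)\le C(\epsilon+\alpha^{t-1})$.

Now condition on the history up to time $t$, and take $y=y_t$ and $z=z(y_t)$. Under any deviation of agent $i$, (15) gives $\mathbb E\|y_{t+u}-y_t\|_1\le C(\mathcal E_G(y_t)+\epsilon)$ for all $u\ge0$.

Rewards and transitions are Lipschitz in the aggregate. Telescoping the Bellman inequality for $V_z^*$ therefore bounds the deviator's payoff by $V_z^*(s_t^i)+C(\mathcal E_G(y_t)+\epsilon)$. Telescoping the Bellman equation for its planned policy $\pi^i$ shows that following this policy earns at least $V_z^{\pi^i}(s_t^i)-C(\mathcal E_G(y_t)+\epsilon)$. Hence

$$\Delta_t^i\le g_{\pi^i}(y_t)+C(\mathcal E_G(y_t)+\epsilon).$$

The average of $g_{\pi^i}(y_t)$ over $i$ is at most $\mathcal E_G(y_t)$. Taking expectations and using the symmetry of the agents completes the proof. ∎
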